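# Still Mine: LLM Ownership Identification When the Decoding Parameters Change on Every Query

Claude

*Autonomous unpublished manuscript*

## Abstract

An owner who suspects that a black-box service runs a stolen LLM needs a test with a proof behind it. Bao gave a consistent, non-invasive test against a thief who fixes hidden decoding parameters once, under regularity conditions and a genericity axiom. We drop the regularity conditions and let the thief choose all of these parameters again before every query, knowing the whole audit so far but not the next prompt.

Reduce each response to one of $K$ outcomes determined by its first token. Let $\Delta$ be the average total variation distance from a memoryless innocent model to the mixtures of decoded copies. Our test almost surely settles on the right verdict for every such thief and every innocent model with $\Delta>0$. No test can also cover an innocent model with $\Delta=0$.

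With $V$ tokens and parameters of fixed word length, the test clears an innocent model after $O(KV/\Delta^4+\log(1/\delta)/\Delta^2)$ expected queries. It ever clears a thief with probability at most $\delta$. We prove a matching worst-case lower bound for large $V$ and small $\Delta\ge V^{-O(1)}$. A second test works under Bao's own hypotheses against thieves who change parameters at a prescribed sublinear rate. The main test is not computationally efficient, and this is unavoidable if local pseudorandom generators with polynomial stretch exist.

## Introduction

Model weights are expensive to produce and cheap to copy. *LLM ownership identification* asks whether a suspect service, LLM B, runs the weights of a known model, LLM A. Three families of methods address this question.

**#1: White-box Methods**

These compare the two models' parameters or internal representations (arXiv:2312.04828, arXiv:2410.14273). They need access that a thief can refuse.

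**#2: Backdoor-Style Black-Box Methods**

These train recognizable behavior into LLM A (arXiv:2401.12255, arXiv:2407.10887). Some address thieves who control inference, such as iSeal (Xiong et al., AAAI 2026). They require preparation before the theft.

**#3: Non-Invasive Black-Box Methods**

These use only the outputs of unmodified models. Examples include equality tests (Gao et al., arXiv:2410.20247; Zhu et al., arXiv:2506.06975), provenance tests (arXiv:2502.00706), and change detection (Chauvin et al., arXiv:2602.11083).

Several recent methods consider variation in decoding or querying. Yang et al. (arXiv:2611.41162) report empirical robustness to sampling. API-TAIL (Mei et al., arXiv:2610.36801) calibrates against a finite pool of configurations, one of which is assumed to generate the audited batch. Bortolato (arXiv:2611.37583) gives anytime-valid tests with adaptive prompts against a specified simulator. Finlayson et al. (arXiv:2606.04459) obtain signatures when the service reveals token rankings.

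The closest work is Bao [1]. It estimates log-ratios of first-token probabilities and checks that a single temperature and logit bias explain them. Its guarantee needs parameters that never change, and probe tokens that keep positive probability.

### A Formal Program

Bao proposed classifying the threat models that admit a foolproof identification method. Changing parameters are a natural next case. They cost the thief almost nothing, and the log-ratio identities of [1] do not survive mixing over configurations.

It is known that adaptive adversaries lead to convex hulls. See Brandão, Harrow, Lee and Peres [2] for sources and Modak et al. [3] for channels. Those works determine error exponents between specified hypotheses. Here the innocent model is unknown, the prompt set may be infinite, and the issue is the dependence on vocabulary size and separation. Random logit biases also give random utility models, for which Kitamura and Stoye [4] developed asymptotic tests. Our notion of eventual almost-sure correctness is that of Dembo and Peres [5].

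### The scope of this paper

The distance $\Delta$ and the dimension $d$ of a threat model are defined in the next section. We prove the following.

1. **Identification under unlimited changes.** For every threat model with $d<\infty$, one test handles all adaptive copies and all memoryless innocent models with $\Delta>0$ (Theorem 6). The condition $\Delta>0$ is necessary (Theorem 3).
2. **The optimal number of queries.** For standard parameters of fixed word length, chosen before each prompt is seen, the worst-case cost at separation $\varepsilon$ is
$$\Theta\!\left(\frac{KV}{\varepsilon^4}+\frac{\log(1/\delta)}{\varepsilon^2}\right).$$
This holds for large $V$, $2\le K\le V$, $\delta\le1/16$, and small $\varepsilon\ge V^{-O(1)}$ (Theorems 6 and 8).
3. **An extension under Bao's own hypotheses.** His conclusion survives any prescribed sublinear number of parameter changes (Theorem 7 and Corollary 1).
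4. **A computational limit.** Assuming local pseudorandom generators with polynomial stretch, no polynomial-time test works for all models, even at a constant separation (Theorem 9).

To our knowledge, item 2 is the first determination of the query complexity of identification against adaptive decoding. Its lower bound is the most involved part of the paper.

## Setting

### Threat Model: Adaptive Decoding

The owner has white-box access to LLM A, which has $V$ tokens, and draws prompts from a countable set $\mathcal X$. A fixed *readout* maps each response to an outcome in $[K]=\{1,\dots,K\}$. It may record the first token, the first byte, or which of several strings begin the response.

A *threat model* is a set $\Theta$ of configurations, with a nonempty set $R_\theta(x)$ of distributions on $[K]$ for each $\theta\in\Theta$ and $x\in\mathcal X$. The owner knows these sets.

- **Case 1: LLM B is a copy (LLM A = LLM B).** Before query $t$, the adversary picks $\theta_t\in\Theta$. It may randomize, and it knows the test and all earlier prompts, answers and coin tosses. The owner then picks $x_t$, possibly using fresh coins. The adversary sees $x_t$, picks a distribution in $R_{\theta_t}(x_t)$, and the outcome is drawn from it.
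- **Case 2: LLM B is innocent (LLM A ≠ LLM B).** Each query $x$ is answered independently from an unknown distribution $q(x)$.

The threat model is *blind* if every $R_\theta(x)$ is a single distribution $f_\theta(x)$. Larger sets describe choices that the adversary makes after reading the prompt. A test *clears* LLM B when it announces "not a copy".

The *standard parameters* are those listed in [1]: temperature, logit bias, the three penalties, the JSON and tool switches, no-repeat $n$-grams, Mirostat, and top-$k$, top-$p$, typical, top-$a$, min-$p$ and tail-free truncation. We also allow greedy decoding.

### Justification of assumptions & Threats not considered

Some choice must precede the prompt. An adversary who sets an arbitrary logit bias after reading the prompt can approximate any first-token distribution. An adversary who can predict the next prompt can do the same, which is why the owner needs fresh coins.

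We do not treat innocent services with memory, or modifications of LLM A outside the declared threat model.

### Definitions

- $\mathcal D$ is a distribution chosen by the owner that gives every prompt in $\mathcal X$ positive probability.
- $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1=\max_{w\in[0,1]^K}\langle w,p-p'\rangle$.
- A *behavior* assigns a distribution on $[K]$ to each prompt. A *selection* is a behavior $g$ such that, for some $\theta$, we have $g(x)\in R_\theta(x)$ for all $x$.
- $\mathcal H$ is the set of finite convex combinations of selections. A copy can play any member of $\mathcal H$ on any query by drawing one of its components.
- $\Delta(q)=\inf_{g\in\mathcal H}\mathbb E_{x\sim\mathcal D}\,\mathrm{TV}(q(x),g(x))$.
- $h_\theta(x,w)=\sup_{p\in R_\theta(x)}\langle w,p\rangle$ for $w\in[0,1]^K$.
- The *dimension* $d$ is the larger of $1$ and the pseudo-dimension of $\{h_\theta\}$. The pseudo-dimension is the largest $n$ for which some points $z_1,\dots,z_n$ and thresholds $t_1,\dots,t_n$ give all $2^n$ patterns $(\mathbf 1\{h_\theta(z_i)>t_i\})_{i\le n}$.

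The letters $C,c$ denote positive constants, absolute unless stated otherwise.

**Theorem 1:**

1. If $\Theta$ is finite, then $d\le\max(1,\log_2|\Theta|)$. In particular, $d=O(V)$ for standard parameters of fixed word length.
2. For real-valued standard parameters and a readout determined by the first token, $d<\infty$.

**Proof:** For part 1, realizing $2^n$ patterns takes $2^n$ configurations. A standard configuration consists of $V$ biases, $O(1)$ further numbers and $O(1)$ sets of tokens, so it has $O(V)$ bits. Part 2 is proved in the Appendix. □

We use the following standard uniform law. It results from symmetrization and chaining [6], Haussler's packing bound [7], and the bounded differences inequality.

**Fact 1:** Let $Z_1,\dots,Z_N$ be independent, each taking countably many values in $\mathcal X\times[0,1]^K$. There is an absolute constant $C_0$ such that, for every $t>0$, with probability at least $1-e^{-t}$,
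$$\sup_\theta\left|\frac1N\sum_i\big(h_\theta(Z_i)-\mathbb Eh_\theta(Z_i)\big)\right|\le C_0\sqrt{\frac{d+t}{N}}.$$

Also, the empirical distribution $\hat p$ of $r$ samples from $p$ satisfies
$$\mathbb E\,\mathrm{TV}(\hat p,p)\le\tfrac12\sum_y\sqrt{p(y)/r}\le\tfrac12\sqrt{K/r}.\tag{1}$$

## Theoretical Consequences of LLM A = LLM B

The two arguments in this section are standard for arbitrarily varying sources and channels; compare [2, 3].

Fix a *pool* of prompts $x_1,\dots,x_M$ and *scores* $w=(w_1,\dots,w_M)$, with $w_i\in[0,1]^K$. Define the *ceiling*
$$H(w)=\sup_\theta\frac1M\sum_i h_\theta(x_i,w_i).$$
A *challenge* draws a fresh uniform index $i$, queries $x_i$, and awards $w_i(Y)$ for the outcome $Y$.

**Theorem 2:** Suppose LLM B is a copy. Even if it knows the pool and the scores, its average over $m$ challenges is at least $H(w)+\gamma$ with probability at most $e^{-2m\gamma^2}$, for every $\gamma>0$.

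**Proof:** Condition on the past and on $\theta_t$. The index is still uniform, so the expected award is at most $\frac1M\sum_i h_{\theta_t}(x_i,w_i)\le H(w)$. Awards lie in $[0,1]$, and the Azuma–Hoeffding inequality applies. □

**Theorem 3:** Suppose $\Delta(q)=0$. For every test that observes the readout and every $\gamma>0$, there is a copy whose entire infinite transcript is within total variation $\gamma$ of the transcript of $q$.

**Proof:** Since $\mathcal D$ has full support, some sequence in $\mathcal H$ converges to $q$ at every prompt. Let $\nu_t$ be the law of the test's $t$-th prompt when it interacts with $q$. By dominated convergence, some $g_t\in\mathcal H$ satisfies
$$\mathbb E_{x\sim\nu_t}\mathrm{TV}(q(x),g_t(x))\le\gamma2^{-t}.$$
Let the copy play $g_t$ on query $t$. Run both interactions with the same test coins, and couple the answers maximally while the transcripts agree. The first disagreement occurs at time $t$ with probability at most $\gamma2^{-t}$. Sum over $t$. □

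## Theoretical Consequences of LLM A ≠ LLM B

An innocent model beats every configuration by $\Delta(q)$ on a suitable score.

**Theorem 4:** For every behavior $q$, there is $w^*:\mathcal X\to[0,1]^K$ with
$$\mathbb E_{\mathcal D}\langle w^*(x),q(x)\rangle-\sup_\theta\mathbb E_{\mathcal D}\,h_\theta(x,w^*(x))=\Delta(q).$$

**Proof:** Put $F(w,g)=\mathbb E_{\mathcal D}\langle w(x),q(x)-g(x)\rangle$. This is affine in each argument and, by dominated convergence, continuous in each for pointwise convergence. The maps $w:\mathcal X\to[0,1]^K$ form a compact convex set, and $\mathcal H$ is convex. Sion's minimax theorem gives
$$\max_w\inf_gF(w,g)=\inf_g\max_wF(w,g)=\Delta(q).$$
For fixed $\theta$, a selection can be optimized separately at each prompt. Therefore $\sup_{g\in\mathcal H}\mathbb E\langle w,g\rangle=\sup_\theta\mathbb E\,h_\theta(x,w(x))$. □

The next theorem gives a sufficient condition for $\Delta(q)>0$. It allows the mean of $q$ to be arbitrary, even equal to the behavior of LLM A.

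**Theorem 5:** Consider a blind threat model. Let $q$ be a random behavior whose values $q_i=q(x_i)$ at distinct prompts $x_1,\dots,x_N$ are independent, with
$$\frac1N\sum_i\mathbb E\,\mathrm{TV}(q_i,\mathbb Eq_i)\ge\gamma>0.$$
If $N\ge Cd/\gamma^2$, then with probability at least $1-2e^{-c\gamma^2N}$,
$$\frac1N\sum_i\mathrm{TV}(q_i,g(x_i))\ge\frac\gamma4\qquad\text{for every }g\in\mathcal H.$$
In particular, if $d<\infty$ and the hypotheses hold for arbitrarily large $N$ with one $\gamma$, then $\Delta(q)>0$ almost surely.

**Proof:** Let $w_i(y)=\mathbf 1\{q_i(y)>\mathbb Eq_i(y)\}$ and $v_i=w_i-\mathbb Ew_i$. Then
$$\mathbb E\langle v_i,q_i\rangle=\mathbb E\langle w_i,q_i-\mathbb Eq_i\rangle=\mathbb E\,\mathrm{TV}(q_i,\mathbb Eq_i).$$
The variables $\langle v_i,q_i\rangle$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, their average is at least $3\gamma/4$ except with probability $e^{-\gamma^2N/32}$.

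Next, $\langle v_i,f_\theta(x_i)\rangle=h_\theta(x_i,w_i)-\mathbb Eh_\theta(x_i,w_i)$. Apply Fact 1 with $t=\gamma^2N/(32C_0^2)$, which is at least $d$ for large $C$. Except with probability $e^{-t}$, the average of these terms is at most $\gamma/4$ for all $\theta$. By linearity, the same bound holds with any $g\in\mathcal H$ in place of $f_\theta$.

On both events, the average of $\langle v_i,q_i-g(x_i)\rangle$ is at least $\gamma/2$. Each term is at most $2\,\mathrm{TV}(q_i,g(x_i))$, because $\|v_i\|_\infty\le1$. The final assertion follows by letting $N\to\infty$. □

## Determining LLM Ownership Identity

### The General Method

The owner does not know $q$ and so cannot compute $w^*$. The test learns a score from LLM B's answers, then checks whether LLM B can exceed the ceiling on that score.

**The Challenge Test.** Fix $\delta\in(0,1/2)$. At stage $s=1,2,\dots$, do the following.

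1. Draw a pool of $M=d\,4^s$ independent prompts from $\mathcal D$.
2. Query each $x_i$ exactly $r=K4^s$ times. Let $\hat q_i$ be its empirical distribution.
3. Choose $\hat w\in[0,1]^{M\times K}$ maximizing the continuous function
$$\widehat G(w)=\frac1M\sum_i\langle w_i,\hat q_i\rangle-H(w).$$
4. Run $m=\lceil4^s\ln(2^s/\delta)\rceil$ challenges with scores $\hat w$.

**Decision rule:** Announce "not a copy" if the average award is at least $H(\hat w)+2^{-s}$. Otherwise announce "copy".

**Theorem 6 (Properties of the challenge test):** Fix any threat model with $d<\infty$.

1. Every copy is ever cleared with probability at most $\delta$. Almost surely, all but finitely many of its verdicts are "copy".
2. Let LLM B be innocent with $\Delta=\Delta(q)>0$. Once $2^s\Delta\ge C$, stage $s$ errs with probability at most $4e^{-c4^s\Delta^2}$. Almost surely, all but finitely many verdicts are "not a copy".
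3. Under the hypothesis of part 2, the expected number of queries until LLM B is first cleared is
$$O\!\left(\frac{Kd}{\Delta^4}+\frac{\log(1/\delta)}{\Delta^2}\right).$$

The proof is deferred (★).

**Comment:** The test does not need to know $\Delta$, and no token is required to have positive probability. By Theorem 3, a test that clears every copy with probability at most $\delta$ also clears every $q$ with $\Delta(q)=0$ with probability at most $\delta$. Thus, for the given prompts and readout, part 2 covers exactly the innocent models that any valid test can cover.

### Specific Examples

In each example, $\Delta$ is measured against that example's own set $\mathcal H$.

**Example I: Standard parameters.** The adversary chooses every standard parameter again before each query. With a first-token readout, Theorem 6 applies to arbitrary real values. With fixed word length, the cost is $O(KV/\Delta^4+\log(1/\delta)/\Delta^2)$.

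**Example II: System prompts and adapters.** Keep the word length fixed. Let the adversary also choose, before each query, a secret system prompt of at most $n$ tokens and an adapter described by $P$ bits in a known format. Both are excluded in [1]. Theorem 6 applies with $d=O(V+n\log V+P)$.

**Example III: Choices made after reading the prompt.** Let $\theta$ be only the logit bias, of fixed word length. Let $R_\theta(x)$ contain every distribution obtainable by then choosing temperature, top-$k$ and top-$p$. Theorem 6 applies with $d=O(V)$. This threat model is not blind, so Theorem 5 does not cover it.

If changes are rare, a weaker condition on the innocent model suffices.

**Theorem 7:** Fix a blind threat model and a function $1\le\psi(n)=o(n)$. There is a test that uses no coins and whose verdicts are almost surely eventually correct for:

1. every copy that changes configuration $O(\psi(n))$ times in its first $n$ queries; and
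2. every innocent $q$ that is not a pointwise limit of behaviors $f_\theta$.

**Corollary 1:** Under the regularity conditions (†) and Axiom 1 of [1], consistent identification remains possible against $O(\psi(n))$ changes of the standard parameters.

### Deferred Proofs (★)

**Proof of Theorem 6:**

*Part 1.* Condition on everything before step 4 of stage $s$. By Theorem 2, the stage clears a copy with probability at most $e^{-2m4^{-s}}\le\delta2^{-s}$. Sum over $s$, and apply the Borel–Cantelli lemma.

*Part 2.* Let $G$ be defined like $\widehat G$, with $q(x_i)$ in place of $\hat q_i$. Restrict the score $w^*$ of Theorem 4 to the pool. Suppose that $2^s\Delta\ge\max(8,12C_0)$. Each of the following four events fails with probability at most $e^{-c4^s\Delta^2}$.

- (a) The pool average of $\langle w^*(x),q(x)\rangle$ is at least its mean minus $\Delta/8$. This is Hoeffding's inequality.
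- (b) For all $\theta$, the pool average of $h_\theta(x,w^*(x))$ is at most its mean plus $\Delta/8$. Apply Fact 1 with $t=M\Delta^2/(128C_0^2)\ge d$.
- (c) $\frac1M\sum_i\mathrm{TV}(\hat q_i,q(x_i))\le\Delta/8$. Given the pool, the terms are independent. By (1), their means are at most $2^{-s-1}\le\Delta/16$, so Hoeffding's inequality applies.
- (d) The average award is at least its conditional mean $H(\hat w)+G(\hat w)$ minus $\Delta/4$. Given steps 1–3, the awards are independent, so Hoeffding's inequality applies again.

Events (a) and (b), with Theorem 4, give $G(w^*)\ge3\Delta/4$. Event (c) gives $|G(w)-\widehat G(w)|\le\Delta/8$ for every $w$. Hence
$$G(\hat w)\ge\widehat G(\hat w)-\frac\Delta8\ge\widehat G(w^*)-\frac\Delta8\ge G(w^*)-\frac\Delta4\ge\frac\Delta2.$$
By (d), the average award is at least $H(\hat w)+\Delta/4\ge H(\hat w)+2^{-s}$, so the stage clears LLM B. The failure probabilities are summable in $s$.

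*Part 3.* Stage $s$ uses at most
$$Q_s=3Kd\,16^s+4^s\ln(1/\delta)$$
queries. Let $s_0$ be the first stage with $2^{s_0}\Delta\ge\max(8,12C_0)$. For $j\ge1$, stage $s_0+j$ is needed only if the preceding stage errs. The expected cost is therefore at most
$$\sum_{s\le s_0}Q_s+Q_{s_0}\sum_{j\ge1}16^j\cdot4e^{-c4^{j-1}}=O(Q_{s_0}).$$
Finally, $2^{s_0}=O(1/\Delta)$. □

**Proof of Theorem 7:** Enumerate $\mathcal X$. At stage $s$, a *sweep* queries each of the first $s$ prompts $16Ks^4$ times (all prompts, if there are fewer). By (1), Markov's inequality and a union bound, a fixed behavior has all these empirical distributions within total variation $1/s$ of the truth with probability at least $7/8$.

A sweep *fits* if some $f_\theta$ is within $1/s$ of all its empirical distributions. Run $T_s$ sweeps, where $T_s\ge s\,\psi(n_s)$ and $n_s$ is the total number of queries at the end of the stage. Such a $T_s$ exists because $n_s$ is affine in $T_s$ and $\psi(n)=o(n)$. Announce "copy" if at least half of the sweeps fit.

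For a copy, compare each sweep with a run that freezes the configuration used on its first query. The conditional probability that the sweep contains no change and does not fit is at most $1/8$. By Azuma–Hoeffding, more than $T_s/4$ such sweeps occur with probability at most $e^{-T_s/32}\le e^{-s/32}$. The number of sweeps containing a change is $O(T_s/s)$, which is eventually below $T_s/4$. Borel–Cantelli gives part 1.

For $q$ as in part 2, there are a finite prompt set and $\gamma>0$ such that every $f_\theta$ is at least $\gamma$ from $q$ somewhere on that set. For large $s$, each sweep covers the set and $2/s<\gamma$. Each sweep then fits with probability at most $1/8$. Hoeffding's inequality and Borel–Cantelli finish the proof. □

**Proof of Corollary 1:** Let the readout record which of Bao's probe strings begin the response. Under (†), these strings have positive probability on his probe prompts. His statistic $\phi$, a function of their log-probability ratios, is continuous wherever it is defined. It equals a known constant for every fixed configuration at which it is defined.

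If $f_{\theta_n}\to q$ pointwise, then $\phi$ equals that constant at $q$ as well. Axiom 1 says that this has probability zero for an innocent model. Theorem 7 therefore applies with probability one. □

## Asymptotic Analysis: The Cost of Adaptivity

In this section a model is specified by its table of logits. A *ban* is a logit bias of at most $-\ln(4V^2)$. A *ban configuration* bans some set of tokens and uses temperature $1$ and top-$p$ with $p=1/2$. As usual, top-$p$ acts after the bias and keeps the smallest set of most probable tokens with total probability at least $p$.

### The Core Theorems

**Theorem 8:** For each $\kappa\ge1$ there are $c_\kappa,\varepsilon_0,V_0>0$ with the following property. Let
$$V\ge V_0,\qquad2\le K\le V,\qquad2^{-V^{1/4}}\le\varepsilon\le\varepsilon_0,\qquad0<\delta\le\tfrac1{16},$$
and put $\Lambda=1+\log(1/\varepsilon)/\log V$. There are an LLM A with $V$ tokens, a finite prompt set with uniform $\mathcal D$, and a readout with $K$ outcomes, such that the following holds.

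Take any blind threat model that contains the ban configurations and has $d\le\kappa V$. Take any test that clears every copy with probability at most $\delta$. Then some innocent model with $\Delta(q)\ge\varepsilon$ has probability at most $1/2$ of being cleared within
$$c_\kappa\left(\frac{KV}{\Lambda^6\varepsilon^4}+\frac{\ln(1/\delta)}{\varepsilon^2}\right)$$
queries. This remains true if the test may read whole responses and use prompts outside $\mathcal X$.

**Proof:** Deferred (★★).

**Comment:** By Theorem 1, the standard parameters of fixed word length satisfy the hypothesis. If $\varepsilon\ge V^{-a}$ for a fixed $a$, then $\Lambda\le1+a$, so Theorem 6 is optimal up to a constant factor. When the readout is the first token itself, the cost is $\Theta(V^2/\varepsilon^4+\log(1/\delta)/\varepsilon^2)$.

The next result uses the following cryptographic assumption, associated with Goldreich's construction [8]. Daniely and Vardi [9] use assumptions of this kind to prove hardness of learning.

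**Local generator assumption:** For some constants $\lambda$ and $a>1$, there are efficiently constructible maps $\Gamma_k:\{\pm1\}^k\to\{\pm1\}^{\lceil k^a\rceil}$ in which each output depends on $\lambda$ inputs. No polynomial-size circuits distinguish their output on a uniform seed from a uniform string with non-negligible advantage.

**Theorem 9:** Under this assumption, there are a constant $\varepsilon>0$ and a family of models with $V\to\infty$, $K=2$ and $\mathrm{poly}(V)$ prompts, for which the following holds. In any blind threat model with $d=O(V)$ that contains the ban configurations, no test running in time $\mathrm{poly}(V)$ both clears every copy with probability at most $1/4$ and clears every innocent model with $\Delta(q)\ge\varepsilon$ with probability at least $3/4$.

**Proof:** Deferred (★★).

### Deferred Proofs (★★)

The proof of Theorem 8 has three parts. Tokens that are never emitted can move the top-$p$ cutoff, which lets the adversary play parity functions of the prompt. Mixtures of these parities cover a large set of behaviors. The adversary then imitates a random innocent model by playing its Bayesian prediction, which stays in that set for a long time.

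**The model.** Take positive integers $J,k$ and an odd $L$, with $2J+Lk+L+1\le V$. Give each prompt $x\in\mathcal X$ an *address* $(j_1(x),\dots,j_L(x))\in[k]^L$.

The vocabulary includes visible tokens $a_i,b_i$ for $i\in[J]$, address tokens $(l,j)\in[L]\times[k]$, $L$ counter tokens, and an end token. On prompt $x$, the weights (exponentials of the logits) are:

| Token | Weight |
|---|---|
| each $a_i$ | $2L+1$ |
| each $b_i$ | $L+\frac12$ |
| each counter, and $(l,j_l(x))$ for each $l$ | $1$ |
| every other token | $1/(4V)$ |

Spell the prompts as distinct strings of equal length without visible tokens. On every other context, give the end token weight $1$ and the rest weight $1/(4V)$. Our adversary never bans the end token, so it always stops on those contexts. Our innocent models stop there too. Other prompts and later tokens therefore reveal nothing.

The readout depends on the first token and gives the visible tokens distinct outcomes. For $u:\mathcal X\times[J]\to[-1,1]$, define a behavior by
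$$q_u(x)(b_i)=\frac{1+u(x,i)}{6J},\qquad q_u(x)(a_i)=\frac{5-u(x,i)}{6J}.$$
Let $\mathcal P\subset\mathbb R^{\mathcal X}$ be the convex hull of the functions
$$x\mapsto\prod_{l=1}^L\xi_l(j_l(x)),\qquad\xi_l:[k]\to\{\pm1\}.$$
By multilinearity, $\mathcal P$ also contains these products when the $\xi_l$ take values in $[-1,1]$.

**Lemma 1:** If $L\,u(\cdot,i)\in\mathcal P$ for every $i$, then $q_u$ is a mixture of the behaviors of ban configurations.

**Proof:** Fix $i$ and ban all visible tokens except $a_i,b_i$. A banned token has weight at most $1/(4V)$. So the banned tokens and the tokens in the last row of the table weigh at most $1/4$ in total.

Let $W\le2L$ be the number of unbanned tokens of weight $1$. If $W\le L$, then $a_i$ has more than half of the total weight, and top-$p$ keeps only $a_i$. If $W\ge L+1$, it keeps exactly $a_i$ and $b_i$. Thus $b_i$ has probability $\frac13\mathbf 1\{W\ge L+1\}$, and $a_i$ has the remaining probability.

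Fix sign functions $\xi_l$, and let $\nu(x)$ count the $l$ with $\xi_l(j_l(x))=-1$. For $\tau\in[L]$, put $s_\tau(x)=1$ if $\nu(x)\ge\tau$, and $s_\tau(x)=-1$ otherwise. Consider two configurations.

- Among address tokens and counters, leave unbanned exactly the $(l,j)$ with $\xi_l(j)=-1$ and $L+1-\tau$ counters. Then $W=\nu+L+1-\tau$, so $b_i$ has probability $(1+s_\tau)/6$.
- Leave unbanned instead the $(l,j)$ with $\xi_l(j)=1$ and $\tau$ counters. Then $W=L-\nu+\tau$, so $b_i$ has probability $(1-s_\tau)/6$.

Draw $\tau$ uniformly. Use the first configuration for even $\tau$ and the second for odd $\tau$. Since $L$ is odd,
$$\sum_{\tau=1}^L(-1)^\tau s_\tau=1+2\sum_{\tau=1}^{\nu}(-1)^\tau=(-1)^\nu.$$
So $b_i$ has probability $\frac16\big(1+\frac1L\prod_l\xi_l(j_l(x))\big)$. Mixing over the sign functions gives $(1+u(x,i))/6$ at all prompts simultaneously. Finally, draw $i$ uniformly. □

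**Parameters for Theorem 8.** Put $J=\lceil K/8\rceil$. Let $L$ be the least odd integer with $L\ge20\Lambda$, and let $k$ be the largest power of two with $k\le V/(8L)$. For a large absolute constant $C_1$, set
$$\eta=24\varepsilon,\quad D=\left\lceil\frac{C_1\kappa V}{k\varepsilon^2}\right\rceil,\quad N=kD,\quad\rho=\frac1{4L},\quad S=\frac{\rho^4k}{2\eta^2D}.$$
For large $V_0$ and small $\varepsilon_0$, the tokens fit in the vocabulary, $2J\le K$, and
$$4\lceil\log_2N\rceil\le(L-2)\log_2k,\tag{2}$$
$$\eta\le\tfrac14,\qquad\eta^2\sqrt D\le\rho^2/4,\tag{3}$$
$$S=\Omega_\kappa(V/\Lambda^6),\qquad S/\eta^2\ge2\ln(100V).\tag{4}$$

To check (2), note that $L=O(V^{1/4})$, so $k\ge V/(16L)\ge\sqrt V$. Also $\lceil\log_2N\rceil\le2\Lambda\log_2V$. The left side is thus at most $16\Lambda\log_2k$.

For (3), we have $\eta^2D=O(\kappa L)$, so $\eta^2\sqrt D=O(\varepsilon\sqrt{\kappa L})$. Since $L=O(\log(1/\varepsilon))$, this is below $\rho^2/4$ for small $\varepsilon$.

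For (4), the same estimates give $S=\Omega(V/(\kappa L^6))$. Since $L^6\varepsilon^2$ is bounded, $S/\eta^2=\Omega_\kappa(V)$.

**The addresses.** Marcus, Spielman and Srivastava [10, Theorem 1.1] show that for $D\ge3$ there is a $D$-regular bipartite multigraph on $k+k$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{D-1}$. Index the prompts by its $N$ edges. By the expander mixing lemma, the number of edges inside a vertex set $U$ is at most
$$\frac{D|U|^2}{4k}+\sqrt D\,|U|.\tag{5}$$
Let $j_1(x)$ and $j_2(x)$ be the left and right endpoints of $x$.

Assign the prompts distinct elements $e_x$ of the field of size $2^{\lceil\log_2N\rceil}$. Write $\mathrm{lab}(x)=(1,e_x,e_x^2,e_x^3)$ as a vector over $\mathbb F_2$. By (2), after padding with zeros it splits into $L-2$ blocks of $\log_2k$ bits. These blocks are $j_3(x),\dots,j_L(x)$.

Any four distinct labels are linearly independent, by the Vandermonde determinant. For a uniform binary vector $\alpha$, the signs $\chi_\alpha(x)=(-1)^{\alpha\cdot\mathrm{lab}(x)}$ are therefore uniform and four-wise independent. This is the classical polynomial construction of limited independence. Each $\chi_\alpha$ is a product of sign functions of $j_3,\dots,j_L$.

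The first step of the next proof is Littlewood's mixed-norm argument, carried out with Berger's fourth moment method [11].

**Lemma 2:** If $u\in\mathbb R^{\mathcal X}$ satisfies $\|u\|_\infty\le\eta$ and $\|u\|_2^2\le S$, then $Lu\in\mathcal P$.

**Proof:**

*Step 1.* Let $E_j$ be the set of edges at left vertex $j$. We show that $v\in\mathcal P$ whenever $\|v|_{E_j}\|_2\le1/\sqrt3$ for all $j$.

Fix $w\in\mathbb R^{\mathcal X}$ and put $Z_j=\sum_{x\in E_j}w_x\chi_\alpha(x)$. Four-wise independence gives $\mathbb EZ_j^2=\|w|_{E_j}\|_2^2$ and $\mathbb EZ_j^4\le3\|w|_{E_j}\|_2^4$. Hölder's inequality $(\mathbb EZ_j^2)^3\le(\mathbb E|Z_j|)^2\,\mathbb EZ_j^4$ then gives $\mathbb E|Z_j|\ge\|w|_{E_j}\|_2/\sqrt3$.

For each $\alpha$, let $\xi_1(j)$ be the sign of $Z_j$. The function $\xi_1(j_1(x))\chi_\alpha(x)$ lies in $\mathcal P$. Hence
$$\max_{p\in\mathcal P}\langle w,p\rangle\ge\mathbb E\sum_j|Z_j|\ge\frac1{\sqrt3}\sum_j\|w|_{E_j}\|_2\ge\langle w,v\rangle.$$
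No hyperplane separates $v$ from the polytope $\mathcal P$, so $v\in\mathcal P$. The same argument applies to right vertices.

*Step 2.* Give edge $x$ the weight $u_x^2$. We claim that every vertex set $U$ contains edge weight at most $\rho^2|U|/2$. If $|U|\le\rho^2k/(\eta^2D)$, then (5) and (3) bound this weight by
$$\frac{\eta^2D|U|^2}{4k}+\eta^2\sqrt D\,|U|\le\frac{\rho^2|U|}2.$$
For larger $U$, the weight is at most $S\le\rho^2|U|/2$.

*Step 3.* By Step 2, every nonempty induced subgraph has a vertex of weighted degree at most $\rho^2$. Assign its remaining edges to it, delete it, and repeat. Write $u=u'+u''$, where $u'$ is supported on the edges assigned to left vertices and $u''$ on those assigned to right vertices.

The restriction of $2Lu'$ to the edges at any left vertex has norm at most $2L\rho=1/2$. So $2Lu'\in\mathcal P$ by Step 1, and likewise $2Lu''\in\mathcal P$. Their average is $Lu$. □

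**Proof of Theorem 8:**

*The innocent models.* We use a random-sign prior in the manner of Paninski [12]. Draw $\sigma\in\{\pm1\}^{\mathcal X\times[J]}$ uniformly, and take the innocent behavior $q_{\eta\sigma}$. Its values at different prompts are independent, and each is at total variation distance $\eta/6=4\varepsilon$ from its mean. Since $N\ge C_1d/\varepsilon^2$, Theorem 5 gives, for large $C_1$,
$$\Pr\big(\Delta(q_{\eta\sigma})\ge\varepsilon\big)\ge0.99.\tag{6}$$

*The posterior.* Run the test on this random model. Let $\mu_t(x,i)$ be the posterior mean of $\sigma(x,i)$ after $t$ queries. Each answer has a likelihood that depends on only one coordinate of $\sigma$. The posterior is therefore a product measure, computable from the prompts and answers alone, and conditioning on the test's coins does not change it. Since $q_u$ is affine in $u$, the conditional law of the next answer at any prompt $x$ is $q_{\eta\mu_t}(x)$.

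Fix $i$, and suppose the next prompt is $x$. The answer lies in $\{a_i,b_i\}$ with probability exactly $1/J$. By Bayes' rule, $\mu=\mu_t(x,i)$ then changes by
$$\frac{\eta(1-\mu^2)}{1+\eta\mu}\ \text{ on }b_i,\qquad-\frac{\eta(1-\mu^2)}{5-\eta\mu}\ \text{ on }a_i.$$
The change has conditional mean zero and absolute value at most $2\eta$. No other entry of $\mu_t(\cdot,i)$ changes.

Put $\Phi_t(i)=\sum_x\mu_t(x,i)^2$ and $Z=\Phi_{t+1}(i)-\Phi_t(i)$. Conditionally on the past,
$$|Z|\le4\eta\le1,\qquad\mathbb EZ\le4\eta^2/J,\qquad\mathbb EZ^2\le16\eta^2/J.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp(\Phi_t(i)-20\eta^2t/J)$ is a supermartingale starting at $1$.

Let $n_1=JS/(40\eta^4)$. Ville's maximal inequality, a union bound and (4) give
$$\Pr\big(\Phi_t(i)>S/\eta^2\text{ for some }i\text{ and some }t\le n_1\big)\le Je^{-S/(2\eta^2)}\le0.01.\tag{7}$$

*The copy.* The adversary computes $\mu_t$ by the same formulas from its own transcript. As long as every $\Phi_t(i)\le S/\eta^2$, Lemmas 1 and 2 express $q_{\eta\mu_t}$ as a mixture of ban configurations. The adversary draws its next configuration from that mixture, before seeing the prompt. Once the condition fails, it plays any ban configuration that leaves the end token unbanned.

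Until that failure, the copy and the random innocent model have identical conditional answer distributions. By (7), their transcripts up to time $n_1$ are within total variation $0.01$. The test therefore clears the random innocent model within $n_1$ queries with probability at most $\delta+0.01$.

By (6), some $\sigma$ with $\Delta(q_{\eta\sigma})\ge\varepsilon$ is cleared that quickly with probability at most $(\delta+0.01)/0.99<1/2$. By (4), $n_1=\Omega_\kappa(KV/(\Lambda^6\varepsilon^4))$.

*The confidence term.* Fix any $\sigma$ with $\Delta(q_{\eta\sigma})\ge\varepsilon$. Since $0\in\mathcal P$, a copy can play $q_0$ on every query. At every prompt,
$$\mathrm{KL}\big(q_{\eta\sigma}(x)\,\|\,q_0(x)\big)\le\chi^2\big(q_{\eta\sigma}(x)\,\|\,q_0(x)\big)=\frac{\eta^2}6+\frac{\eta^2}{30}=\frac{\eta^2}5.$$
Let $n_2=\ln(1/\delta)/\eta^2$. By the chain rule, the transcripts up to time $n_2$ have divergence at most $\frac15\ln(1/\delta)$.

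If $q_{\eta\sigma}$ were cleared by then with probability above $1/2$, data processing would make this divergence at least
$$\tfrac12\ln(1/\delta)-\ln2\ge\tfrac14\ln(1/\delta),$$
a contradiction. The theorem follows from $\max(n_1,n_2)\ge(n_1+n_2)/2$. □

**Comment:** Take $J=1$. Lemmas 1 and 2 put every $q_u$ with sufficiently small $u$ in $\mathcal H$. An innocent model drawn from a continuous density on these $u$ satisfies Bao's Axiom 1, yet a copy can imitate it exactly. So Corollary 1 cannot be extended to unlimited changes under that axiom alone.

**Proof of Theorem 9:** Use the model of Lemma 1 with $J=1$, an odd constant $L\ge\lambda+1$, and $V=Lk+L+3$. Take one prompt for each output of $\Gamma_k$, with $\mathcal D$ uniform.

Let $j_1(x),\dots,j_\lambda(x)$ be the seed positions that output $x$ reads. Let $j_{\lambda+1}(x)$ name its predicate $P_x$, which is possible once $k\ge2^{2^\lambda}$. Make the remaining address coordinates constant. For every seed $z$, Fourier expansion gives
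$$\Gamma_k(z)_x=\sum_{T\subseteq[\lambda]}\widehat{P_x}(T)\prod_{l\in T}z_{j_l(x)}.$$
Each summand is a product of $[-1,1]$-valued functions of separate address coordinates, so it lies in $\mathcal P$. Hence $2^{-\lambda}\Gamma_k(z)\in\mathcal P$. Put $\eta=2^{-\lambda}/L$ and $\varepsilon=\eta/24$. By Lemma 1, a copy can play $q_{\eta\Gamma_k(z)}$ on every query.

For uniform $\sigma$, Theorem 5 gives $\Delta(q_{\eta\sigma})\ge\varepsilon$ with probability $1-o(1)$, because the number of prompts divided by $d$ tends to infinity.

Given a string $\sigma$, simulate the test on $q_{\eta\sigma}$ in polynomial time. It clears with probability at most $1/4$ when $\sigma$ is an output of $\Gamma_k$, and at least $3/4-o(1)$ when $\sigma$ is uniform. This contradicts the assumption. □

## Conclusion

In a threat model of finite dimension, a memoryless suspect can be separated from all adaptive copies exactly when it has positive distance from their mixtures. For standard parameters of fixed word length chosen before each prompt, the worst-case cost at small separation $\varepsilon\ge V^{-O(1)}$ is $\Theta(KV/\varepsilon^4+\log(1/\delta)/\varepsilon^2)$.

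Three limitations remain. For smaller $\varepsilon$ in the range of Theorem 8, the bounds differ by the factor $\Lambda^6$. For real-valued parameters we prove only that $d$ is finite. Finally, the lower bounds use constructed logit tables, so particular trained models may admit much cheaper tests.

## Appendix

**Real-valued parameters: proof of Theorem 1, part 2.** We use two published results. The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal [13]. Every family of sets defined by a single first-order formula in an o-minimal structure has finite VC dimension [14].

At the first generated position, the standard parameters use the prompt only through $3V$ numbers. For each token, these are its logit, its count in the prompt, and the largest $n$ for which appending it would repeat an $n$-gram. The JSON and tool switches act through sets of tokens that do not depend on the prompt, and these sets can be included in $\theta$.

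For fixed $V$, every standard rule is computed from these numbers and $\theta$ by a bounded number of arithmetic operations, exponentials, logarithms and comparisons. This includes sorting, breaking ties by a fixed rule, and rounding a cutoff to an integer in $[V]$. The $n$-gram size enters only through comparisons, so it may be treated as real.

The relation $h_\theta(x,w)>t$ is therefore given by one formula in $\theta$, $w$, $t$ and the $3V$ prompt features. The family of sets it defines as $\theta$ varies has finite VC dimension. Restricting to feature vectors that come from actual prompts cannot increase that dimension. □
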